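# Revisiting the null-cascade graph: optimal finite-time convergence on circulant graphs with large signed matrix weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The null-cascade graph averages $n$ models exactly while every node runs the same rule, contacts at most $k$ peers per round, and stores only its model. For prime $n$, its period is linear in $n$. We show that this is the cost of treating the coordinates of the model separately. Scalar weights need at least $(n-1)/k$ rounds for prime $n$, and for $k=2$ the null-cascade period is the best possible with scalar weights for every $n$.

With signed matrix weights, every strongly connected circulant graph admits commuting, average-preserving mixing matrices whose period equals its **diameter**, provided the model dimension $d$ is a multiple of a block size that may be exponentially large. No algorithm on that graph is faster. Without requiring commutativity, an explicit graph attains a period below $kn^{1/k}$ with blocks of $O_k(n^{1-1/k})$ coordinates. Conversely, for prime $n$, every differentiable shift-invariant rule without extra memory needs at least $\max\{(n-1)/(kd^{k-1}),\,n^{1/k}/4\}$ rounds. Thus, for fixed $k$, prime $n$ and large $d$, the optimal period of such rules is $\Theta(n^{1/k})$. Our matrices need not be nonexpansive, and we claim no improved rate for decentralized SGD.

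## 1 Introduction

Decentralized learning replaces global averaging by sparse exchanges among $n$ nodes. A dynamic graph is *finite-time convergent* if one period of $\tau$ exchanges produces the exact average. The 1-peer exponential graph has this property when $n$ is a power of two [2]. For other $n$, logarithmic periods are available if nodes follow different rules, as in the base-$(k+1)$ graph [3], or keep an auxiliary vector, as in CECA [4].

Niwa, Takezawa, Zhang and Kleijn [1] sought to keep the structure of the exponential graph for every $n$: one rule shared by all nodes, no auxiliary vector, and commuting mixing matrices. They viewed circulant matrices as filters and built the *null-cascade graph*, which removes the nonzero frequencies in turn. Its weakness is arithmetic. For prime $n$, each round removes at most $k$ frequencies, so the period is linear in $n$. This raises the question of how short the period can be with this structure.

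The answer changes once we use the fact that a model is a vector. Replacing scalar edge weights by $d\times d$ matrices changes neither the size of a message nor the state of a node, yet it reduces the optimal period for fixed $k$ and prime $n$ from order $n$ to order $n^{1/k}$.

Table 1: Finite-time convergence for prime $n$ with at most $k$ peers per round and no auxiliary vector.

| Graph | Shift-invariant | Weights | Period $\tau$ | Commutative | Block size |
|---|---|---|---|---|---|
| Base-$(k+1)$ [3] | – | nonnegative scalars | $\le 2\log_{k+1}n+2$ | – | 1 |
| Null-cascade, $k\ge2$ [1] | ✓ | nonnegative scalars | $\approx (n-1)/(2\lfloor k/2\rfloor)$ | ✓ | 1 |
| Braided-cascade (Thm. 3) | ✓ | signed matrices | $<kn^{1/k}$ | – | $O_k(n^{1-1/k})$ |
| Commutative version (Thm. 4) | ✓ | signed matrices | $<kn^{1/k}$ | ✓ | exponential |
| Lower bound (Thm. 2) | ✓ | any differentiable rule | $\ge n^{1/k}/4$ | not required | any |

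Our contributions are as follows.

**Limits of null cascades (Sec. 3).** We prove an uncertainty principle for sparse matrix-valued filters. It bounds the period of every differentiable shift-invariant rule in every dimension. We also determine the optimal period exactly, for all $n$, for two peers with scalar weights and for one peer in even dimension.

**Optimal periods with matrix weights (Sec. 4).** On every strongly connected circulant graph, large commuting matrix weights average exactly in diameter many rounds. Whether diameter many linear rounds suffice is the definitive consensus problem. With scalar weights, the answer is negative for general graphs and positive for special families such as distance-regular graphs [5]. We also give the explicit *braided-cascade graph*, whose period is optimal up to a factor $O(k)$ for prime $n$. For two peers and prime $n$, we determine the trade-off between period and dimension up to a logarithm.

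The constructions use matrix factorizations from commutative algebra [7, 8, 9], and we prove the versions that we need. Appendix C discusses related works.

## 2 Preliminaries

### 2.1 Shift-invariant rules and block-circulant graphs

Let $n\ge2$. Node $i\in\mathbb Z_n$ holds $\mathbf x_i\in\mathbb R^d$.

**Definition 1** (Shift-invariant rule). *A $k$-peer shift-invariant rule performs, for $\ell=0,\dots,\tau-1$, the simultaneous updates*

$$\mathbf x_i\leftarrow\varphi^{(\ell)}\big(\mathbf x_i,\mathbf x_{i+s_1^{(\ell)}},\dots,\mathbf x_{i+s_k^{(\ell)}}\big).$$

*Here $\varphi^{(\ell)}$ is differentiable, and neither it nor the shifts depend on $i$. The rule is finite-time convergent if, for every input, every node ends with $\frac1n\sum_j\mathbf x_j$. The smallest such $\tau$ is denoted by $\tau^*(n,k,d)$.*

A linear round has the form $\mathbf x_i\leftarrow\sum_{j=0}^kA_j\mathbf x_{i+s_j}$, with $s_0=0$ and $A_j\in\mathbb R^{d\times d}$. Its mixing matrix is block-circulant, and its *response* is

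$$H(z)=\sum_{j=0}^kA_jz^{s_j}.$$

The round is *average-preserving* if $H(1)=I$, that is, if all block rows and block columns sum to the identity.

Let $\mu_n$ be the group of $n$-th roots of unity. For $z\in\mu_n$, a round sends $(z^iv)_i$ to $(z^iH(z)v)_i$. Finite-time convergence of a linear rule is therefore equivalent to

$$H^{(\tau-1)}(z)\cdots H^{(0)}(z)=\begin{cases}I,&z=1,\\0,&z\in\mu_n\setminus\{1\}.\end{cases}\tag{1}$$

We often use complex weights on $\mathbb C^N$, which are real weights on $\mathbb R^{2N}$. A construction with *block size* $d_0$ applies to every multiple of $d_0$ by treating blocks in parallel.

### 2.2 Null-cascade graph

Write $[c](z)=1+z+\dots+z^{c-1}$, with $[0]=0$. Exact averaging has response $[n](z)/n$. Let $n=p_1\cdots p_r$ be the prime factorization, with repetitions, and let $P=\max_ip_i$. Then

$$[n](z)=\prod_{i=1}^r[p_i]\big(z^{p_1\cdots p_{i-1}}\big).\tag{2}$$

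The null-cascade graph [1] treats the factors of $n$ in turn, using nonnegative scalar filters. For $k=2$, the period listed in [1, Table 1] is $\sum_i\lfloor p_i/2\rfloor$.

## 3 Revisiting the null-cascade graph to find its limits

### 3.1 Two cases with an exact answer

**Theorem 1** (Exact periods). *For every $n\ge2$,*

$$\tau^*(n,2,1)=\sum_{i=1}^r\lfloor p_i/2\rfloor,\qquad\text{and}\qquad \tau^*(n,1,d)=\sum_{i=1}^r(p_i-1)\quad\text{for even }d.$$

Thus negative weights, other shifts, and differentiable nonlinear updates cannot improve the two-peer null-cascade graph while coordinates are treated separately. With one peer, coupling more than two coordinates gives no further gain in even dimension. The proof is in Appendix A.2.

### 3.2 An uncertainty principle for matrix-valued filters

A matrix-valued filter can remove part of a frequency component. We therefore count its nulls by the dimensions of their kernels.

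**Lemma 1** (Nulls of one round). *Let $P$ be prime, and let $H(z)=\sum_{j=0}^kA_jz^{s_j}$ with $A_j\in\mathbb C^{d\times d}$, $s_0=0$ and $H(1)$ invertible. Then*

$$\sum_{z\in\mu_P}\dim\ker H(z)\le d\cdot\min\left\{\binom{d+k-1}{k-1},\ 2P^{1-1/k}\right\}.$$

For $d=1$, the first bound says that $k+1$ taps form at most $k$ nulls. This is the classical uncertainty principle for groups of prime order [6].

**Theorem 2** (Lower bound in every dimension). *For all $n\ge2$ and $k,d\ge1$, with $P$ the largest prime factor of $n$,*

$$\tau^*(n,k,d)\ge\max\left\{\frac{P-1}{k\,d^{k-1}},\ \frac{P^{1/k}}4\right\}.$$

The proofs are in Appendices A.3 and A.4. For $k\ge2$, the first term decreases with $d$ until the second takes over. We next show that the second term is attained up to a factor depending on $k$ when $n$ is prime.

## 4 Braided-cascade graph

Fix shifts $s_1,\dots,s_k$ and put $x_j=z^{s_j}$. A round is a polynomial of degree at most one in $x_1,\dots,x_k$. Averaging is represented by a polynomial whose degree is the diameter of the graph. A multivariate polynomial usually has no factorization into scalar linear factors, but it does factor into linear *matrix* factors.

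### 4.1 Adding cascades without adding rounds

**Definition 2** (Cascade). *An $m$-cascade of size $N$ for a complex polynomial $g$ is a list $G_0,\dots,G_{m-1}$ of $N\times N$ matrices, with polynomial entries of degree at most one, such that*

$$G_{t+m-1}\cdots G_t=gI\quad\text{for every }t,$$

*where indices are taken modulo $m$.*

Suppose that $g$ has such a cascade, and let $a=a_0\cdots a_{m-1}$ be a product of scalar polynomials of degree at most one. Choose numbers $\lambda_\ell$ with $\prod_{\ell=0}^{m-1}(1+\lambda_\ell t)=1+t^m$. Arrange $m$ blocks $v_i\in\mathbb C^N$ in a ring *inside each node*, and set

$$(K_\ell v)_i=a_{\ell-i}\,v_i+\lambda_\ell\,G_{i-1}v_{i-1},\qquad i,\ell\in\mathbb Z_m.\tag{3}$$

A signal that stays in its block passes through the factors of $a$. A signal that moves passes through those of $g$. The numbers $\lambda_\ell$ cancel all mixed paths.

**Lemma 2** (Braiding; cf. [7, 9]). *The matrices $K_\ell$ form an $m$-cascade of size $mN$ for $a+g$. Consequently, a sum of $q$ products of $m$ factors of degree at most one has an $m$-cascade of size $m^{q-1}$. If all factors are homogeneous linear forms, so are the entries of the cascade.*

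To obtain average-preserving rounds, suppose that $K_0(z),\dots,K_{m-1}(z)$ come from a cascade for $h(z)$ with $h(1)=1$. Put

$$F_\ell=K_{\ell-1}(1)\cdots K_0(1),\qquad H^{(\ell)}(z)=F_{\ell+1}^{-1}K_\ell(z)F_\ell.\tag{4}$$

Since $F_0=F_m=I$, every $F_\ell$ is invertible. We have $H^{(\ell)}(1)=I$, the shifts are unchanged, and any $m$ cyclically consecutive responses still multiply to $h(z)I$.

### 4.2 The graph and its period

Let $b=\lceil n^{1/k}\rceil$ and $m=k(b-1)$. We use the shifts $1,b,\dots,b^{k-1}$, as in [11], so $x_j=z^{b^{j-1}}$. Write $n-1=\sum_{j=1}^kc_jb^{j-1}$ in base $b$.

Classify the integers in $[0,n-1]$ by the highest digit at which they differ from $n-1$, assigning $n-1$ itself to the lowest digit. This gives

$$[n](z)=\sum_{j=1}^k\Big(\prod_{i<j}[b](x_i)\Big)\,[c_j+\delta_{j1}](x_j)\,\prod_{i>j}x_i^{c_i}.\tag{5}$$

Each term is a product of $k$ univariate polynomials of degree at most $b-1$. Over $\mathbb C$, it is a product of $m$ factors of degree at most one, with constants as padding.

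**Definition 3** (Braided-cascade graph). *Divide (5) by $n$, apply Lemma 2 to its $k$ terms, and normalize by (4).*

Lemma 2 and (4) give the following result directly.

**Theorem 3** (Period of the braided-cascade graph). *Let $n\ge2$ and $k\ge1$. The braided-cascade graph has period*

$$m=k(\lceil n^{1/k}\rceil-1)<kn^{1/k}$$

*and real block size $2m^{k-1}$. Each node uses the same at most $k$ peers in all rounds. Every round is average-preserving, and any $m$ consecutive rounds produce the exact average.*

**Corollary 1** (Optimal period). *If $d\ge2k^{k-1}P^{1-1/k}$, then*

$$\tfrac14P^{1/k}\le\tau^*(n,k,d)\le2k\sum_{i=1}^rp_i^{1/k}.$$

*In these dimensions, $\tau^*(n,k,d)=\Theta_k(n^{1/k})$ for prime $n$. For every $n$, the two bounds differ by a factor of at most $8k\log_2n$.*

### 4.3 Commutativity and the diameter bound

Exactness from any starting round is the benefit of commutativity identified in [1, Appendix D], and Theorem 3 already provides it. Larger blocks give full commutativity and the exact optimum on any prescribed circulant graph.

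For shifts $s_1,\dots,s_k$, let $\mathcal B_m\subseteq\mathbb Z_n$ be the set of sums of at most $m$ shifts, with repetitions allowed. If the shifts generate $\mathbb Z_n$, the *diameter* $D$ is the smallest $m$ with $\mathcal B_m=\mathbb Z_n$.

**Theorem 4** (Commutative cascades at the diameter). *Fix shifts $s_1,\dots,s_k$ and $m\ge1$. Let $h:\mathbb Z_n\to\mathbb R$ be supported on $\mathcal B_m$, with $\sum_ah(a)=1$. For some block size*

$$d_0\le2\,m^{m^2+\binom{m+k}{k}},$$

*there are $m$ pairwise commuting, average-preserving, real block-circulant mixing matrices with these shifts whose product is*

$$\mathbf x_i\longmapsto\sum_ah(a)\,\mathbf x_{i+a}.$$

*In particular, when $d$ is a multiple of the corresponding block size, every strongly connected circulant graph is finite-time convergent in $D$ rounds, taken in any order.*

The proof is in Appendix B.3. It applies unchanged to Cayley graphs of all finite abelian groups.

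The support condition is necessary for every algorithm on the graph, because information travels one edge per round. Hence, in these dimensions, node identities, extra memory and longer messages cannot save a single round over the commuting rule. The shifts of Sec. 4.2 have $D<kn^{1/k}$, so the optimal order for prime $n$ is also attained with commutativity.

### 4.4 Smaller dimensions

For fixed $k\ge2$ and prime $n$, Theorem 2 shows that a period $O(n^{1/k})$ requires $d=\Omega(n^{1/k})$. Dimension of this order suffices if we allow a logarithmic factor in the period and change peers between rounds.

**Theorem 5** (Period versus dimension).

*(a) For all $n\ge2$, $k\ge1$ and $d\ge k^2\lceil n^{1/k}\rceil+1$, we have $\tau^*(n,k,d)=O_k(n^{1/k}\log n)$.*

*(b) There are absolute constants $c,C>0$ such that, for every prime $n$ and every $d\ge1$,*

$$c\Big(\frac nd+\sqrt n\Big)\le\tau^*(n,2,d)\le C\Big(\frac{n\log(2d)}d+\sqrt n\Big).$$

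The proof is in Appendix B.4.

**Discussion.** Signed weights can amplify disagreement within a period. For the braided-cascade graph, a suitable order of the factors keeps this amplification quasi-polynomial.

**Proposition 1** (Amplification). *The factors in Definition 3 can be ordered so that every product of consecutive mixing matrices has operator norm at most $\exp(O_k(\log^2n))$.*

## 5 Examples

**Example 1.** Let $(n,k)=(11,2)$, $x=z$ and $y=z^3$. Then

$$[11](z)=[3](x)\,[3](y)+y^3(1+x).$$

With $\omega=e^{2\pi\mathrm i/3}$, take

$$(a_0,\dots,a_3)=(x-\omega,\ x-\bar\omega,\ y-\omega,\ y-\bar\omega),\qquad(G_0,\dots,G_3)=(y,\ y,\ y,\ 1+x),$$

and let the $\lambda_\ell$ be the primitive eighth roots of unity. Formula (3) gives four $4\times4$ complex matrices with product $[11](z)I$. Dividing one by $11$ and applying (4) gives exact averaging in four rounds, on blocks of eight real coordinates. Four is the diameter of this graph. By Theorem 1, every scalar two-peer shift-invariant rule needs at least five rounds.

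The gap grows with $n$, as Table 2 shows.

Table 2: Values obtained from Theorems 2 and 3 for prime $n$.

| $(n,k)$ | Lower bound for scalar circulant weights | Braided-cascade period | Block size |
|---|---|---|---|
| $(1009,2)$ | 504 | 62 | 124 |
| $(10007,2)$ | 5003 | 200 | 400 |
| $(10007,3)$ | 3336 | 63 | 7938 |
| $(10007,4)$ | 2502 | 40 | 128000 |

## 6 Conclusion

For prime $n$ and fixed $k$, the linear period of the null-cascade graph is unavoidable with scalar circulant weights. Coupling sufficiently many coordinates reduces it to $\Theta_k(n^{1/k})$, and no differentiable shift-invariant rule without extra memory does better. On a prescribed circulant graph, sufficiently large commuting matrix weights meet the diameter bound exactly.

# A Technical details for the lower bounds in Sec. 3

## A.1 Reduction to counting kernels

Start a finite-time convergent shift-invariant rule with all nodes at zero. After each round, all nodes hold a common vector. The Jacobian of each round along this trajectory is therefore block-circulant, with the same shifts. By the chain rule, these Jacobians multiply to the averaging map.

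It thus suffices to consider real responses satisfying (1). Each $H^{(\ell)}(1)$ is invertible. Since the nullity of a product is at most the sum of the nullities,

$$\sum_{\ell=0}^{\tau-1}\dim\ker H^{(\ell)}(z)\ge d\qquad\text{for all }z\in\mu_n\setminus\{1\}.\tag{6}$$

We also use the following fact. If a square matrix polynomial has nonzero determinant, then that determinant vanishes at each point to order at least the nullity there. To see this, choose a basis beginning with a basis of the kernel, so that the corresponding columns vanish at that point.

## A.2 Proof of Theorem 1

**Upper bounds.** Factor each $[p_i]$ in (2) into $\lfloor p_i/2\rfloor$ real polynomials of degree at most two, or into $p_i-1$ complex linear polynomials. Normalize each factor to have value one at $z=1$. These give two-peer scalar rounds and one-peer rounds on $\mathbb C=\mathbb R^2$, respectively.

**Test frequencies.** If $z\in\mu_n$ has prime-power order $p^j>1$, define its *type* as $(p,j,z^{p^{j-1}})$. There are $\sum_i(p_i-1)$ types. Choose one *test frequency* of each type.

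Let $C$ be a coset of a subgroup $U\le\mu_n$, with $1\notin C$. We claim that any $z,z'\in C$ of prime-power order have the same type. They have the same nontrivial image in $\mu_n/U$, so their orders are powers of the same prime, say $p^j\ge p^{j'}$. If their types differ, then $(z/z')^{p^{j-1}}\ne1$. Hence $z/z'\in U$ generates $\mu_{p^j}$, and $z\in U$, a contradiction.

In particular, $C$ contains at most one test frequency.

**One peer.** For $H(z)=A_0+A_1z^s$, the polynomial $\det(A_0+A_1x)$ has degree at most $d$ and is nonzero at $x=1$. Thus

$$\sum_{x\ne1}\dim\ker(A_0+A_1x)\le d.$$

Each nonempty set $\{z\in\mu_n:z^s=x\}$ with $x\neq1$ is a coset missing $1$. The nullities of $H$ at the test frequencies therefore sum to at most $d$. Summing (6) over the test frequencies gives $\tau\ge\sum_i(p_i-1)$.

**Two peers and $d=1$.** Let $H(z)=h_0+h_1z^{s_1}+h_2z^{s_2}$ be real, with $H(1)\ne0$. Its zero set in $\mu_n$ has the form $C\cup\bar C$, where $C$ is empty or a coset missing $1$. This is immediate if a coefficient is zero. Otherwise, $h_0+h_1x+h_2y=0$ with $|x|=|y|=1$ implies $|h_0+h_1x|=|h_2|$. This fixes $\operatorname{Re}x$, and hence fixes $(x,y)$ up to conjugation.

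Give weight $1$ to test frequencies with $p=2$, and weight $1/2$ to the others. The set $C\cup\bar C$ contains at most two test frequencies. If it contains one with $p=2$, it contains no other, since the type $(2,j,-1)$ is invariant under conjugation. Each round therefore nulls weight at most one, while the total weight is $\sum_i\lfloor p_i/2\rfloor$. ∎

## A.3 Proof of Lemma 1

**First bound.** We use Chebotarev's theorem: for prime $P$, every square submatrix of $(z^e)_{z\in\mu_P,\,e\in\mathbb Z_P}$ is invertible [6].

Let $Z\subset\mu_P$ be the set on which $H$ is singular. Let $E\subseteq\mathbb Z_P$ be the set of sums of $d$ elements of $\{s_0,\dots,s_k\}$, with repetitions allowed. On $\mu_P$, the function $\det H(z)$ is a nonzero linear combination of the $z^e$ with $e\in E$. Chebotarev's theorem gives $|Z|<|E|$. Applied again, it shows that these monomials span all functions on $Z$.

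Let $R_t$ be the space of homogeneous forms of degree $t$ in $x_0,\dots,x_k$. By the preceding paragraph, evaluation at the points $(z^{s_0},\dots,z^{s_k})$ induces a surjection

$$R_d^{\oplus d}\longrightarrow\bigoplus_{z\in Z}\mathbb C^d/\operatorname{im}H(z).$$

Put $A(x)=\sum_jA_jx_j$. The surjection vanishes on $A(x)R_{d-1}^{\oplus d}$. Since $\det A(1,\dots,1)\ne0$, multiplication by $A(x)$ is injective on polynomial vectors. Therefore

$$\sum_{z\in Z}\dim\ker H(z)\le d\,(\dim R_d-\dim R_{d-1})=d\binom{d+k-1}{k-1}.$$

**Second bound.** If all shifts vanish modulo $P$, then $H$ is invertible throughout $\mu_P$. Otherwise, the lattice

$$\mathbb Z\,(s_1,\dots,s_k)+P\mathbb Z^k$$

has determinant $P^{k-1}$. By Minkowski's theorem, it contains a nonzero vector $t$ with $\|t\|_\infty\le P^{1-1/k}$. Write $t_j\equiv us_j\pmod P$. Since $0<\|t\|_\infty<P$, we have $u\not\equiv0\pmod P$.

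The map $z\mapsto z^u$ permutes $\mu_P$, and on this set

$$H(z^u)=A_0+\sum_{j=1}^kA_jz^{t_j}.$$

After multiplication by a power of $z$, the right side is a matrix polynomial of degree at most $2P^{1-1/k}$. Its determinant is nonzero at $1$ and has degree at most $2dP^{1-1/k}$. This bounds the sum of the nullities. ∎

## A.4 Proof of Theorem 2

Sum (6) over $z\in\mu_P\setminus\{1\}$ and apply Lemma 1 to each round. The result follows from $P-1\ge P/2$ and

$$\binom{d+k-1}{k-1}=\prod_{i=1}^{k-1}\frac{d+i}{i}\le\prod_{i=1}^{k-1}\frac{d(i+1)}i=kd^{k-1}.\qquad∎$$

# B Technical details for the constructions in Sec. 4

Throughout, $e_j$ denotes the $j$-th elementary symmetric polynomial.

## B.1 Proof of Lemma 2

Start at round $t$ with a vector $v$ in block $i$, and expand $\rho\le m$ consecutive rounds of (3). In each round, a term either stays in its block or moves to the next one.

The round index minus the block index increases by one at a stay and is unchanged at a move. Successive stays therefore contribute $a_{t-i},a_{t-i+1},\dots$, whenever they occur. Successive moves contribute $G_i,G_{i+1},\dots$, together with the numbers $\lambda_\ell$ of their rounds. The terms with exactly $j$ moves end in block $i+j$ and sum to

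$$e_j(\lambda_t,\dots,\lambda_{t+\rho-1})\;\big(a_{t-i}\cdots a_{t-i+\rho-j-1}\big)\;G_{i+j-1}\cdots G_i\,v.\tag{7}$$

For $\rho=m$, the coefficient $e_j$ equals one for $j\in\{0,m\}$ and zero otherwise. The two surviving terms are $av$ and $gv$, both in block $i$. Thus $K_{t+m-1}\cdots K_t=(a+g)I$.

A single product has a cascade of size one, so the remaining assertions follow by induction on $q$. ∎

## B.2 Proof of Corollary 1

Suppose a construction with block size $d_0$ has total response $g(z)I$, with $g$ real. In any dimension $d\ge d_0$, run it first on $\lfloor d/d_0\rfloor$ disjoint blocks, starting from the first coordinate, and then on the last $d_0$ coordinates. These *two passes* apply $g$ or $g^2$ to each coordinate.

The construction of Theorem 3 for $p_i$ has total response $[p_i](z)I/p_i$ as a polynomial identity. Its block size is at most $2k^{k-1}P^{1-1/k}$. Substitute $z^{p_1\cdots p_{i-1}}$ for $z$, use two passes, and concatenate over $i$.

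By (2), each coordinate receives a filter divisible by $[n](z)$ and equal to one at $z=1$. Hence (1) holds after at most $2k\sum_ip_i^{1/k}$ rounds. The lower bound is Theorem 2. ∎

## B.3 Proof of Theorem 4

**Step 1: reduction to commuting matrices of linear forms.** Represent each $a\in\mathcal B_m$ by a sum of at most $m$ shifts. This expresses $\sum_ah(a)z^a$, on $\mu_n$, as a polynomial of degree at most $m$ in the $z^{s_j}$. In the variables $y_j=z^{s_j}-1$, it has the form

$$f(y)=1+g_1(y)+\dots+g_m(y),$$

where $g_j$ is homogeneous of degree $j$. We will construct commuting matrices $B_1(y),\dots,B_m(y)$ of homogeneous linear forms with

$$e_j(B_1,\dots,B_m)=g_jI,\qquad j=1,\dots,m.\tag{8}$$

The responses $I+B_\ell(z^{s_1}-1,\dots,z^{s_k}-1)$ then use only the given shifts, commute, equal $I$ at $z=1$, and have product $fI$. Identifying $\mathbb C^N$ with $\mathbb R^{2N}$ gives the required real mixing matrices.

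Newton's identities express the $j$-th power sum through $e_1,\dots,e_j$. Let $q_j(y)$ be obtained by substituting $g_i$ for $e_i$ in this expression. For commuting complex matrices, (8) is equivalent to $\sum_\ell B_\ell^j=q_jI$ for $j=1,\dots,m$.

**Step 2: a module on which these equations hold.** We follow the construction of Herzog, Ulrich and Backelin [8]. In $\mathcal R=\mathbb C[y_1,\dots,y_k,u_1,\dots,u_m]$, set

$$\phi_j=u_1^j+\dots+u_m^j-q_j(y).$$

The only common zero of $\phi_1,\dots,\phi_m,y_1,\dots,y_k$ is the origin. These forms are homogeneous, so the zero set of $\phi_1,\dots,\phi_j$ has dimension $k+m-j$.

Apply Lemma 2, with length $j$, to the monomials of $\phi_j$. Taking one factor and the product of the others gives matrices $L_j,L_j'$ of a common size $N_j$ such that

$$L_jL_j'=L_j'L_j=\phi_jI,$$

where the entries of $L_j$ are homogeneous linear forms. Define graded $\mathcal R$-modules

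$$M_0=\mathcal R,\qquad M_j=M_{j-1}^{\oplus N_j}\big/L_jM_{j-1}^{\oplus N_j}.$$

We use three standard facts about finitely generated graded modules [19].

1. Every associated prime of a Cohen–Macaulay module has the dimension of the module.
2. If $0\to M'\to M\to M''\to0$ is exact and $M',M$ have depth $\delta$, then $M''$ has depth at least $\delta-1$.
3. A Cohen–Macaulay module is finite and free over the polynomial ring generated by a homogeneous system of parameters.

We claim that $M_j$ is annihilated by $\phi_1,\dots,\phi_j$, is Cohen–Macaulay of dimension $k+m-j$, and has Hilbert series

$$\frac{N_1\cdots N_j}{(1-t)^{k+m-j}}.\tag{9}$$

This holds for $j=0$. Assume it for $j-1$. By fact 1, each associated prime of $M_{j-1}$ has dimension $k+m-j+1$. It contains $\phi_1,\dots,\phi_{j-1}$, so it cannot also contain $\phi_j$. Thus multiplication by $\phi_j$ is injective on $M_{j-1}$.

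Since $L_j'L_j=\phi_jI$, the map $L_j$ is injective too. We obtain an exact sequence

$$0\longrightarrow M_{j-1}(-1)^{\oplus N_j}\xrightarrow{\,L_j\,}M_{j-1}^{\oplus N_j}\longrightarrow M_j\longrightarrow0.$$

It gives (9), and hence the dimension of $M_j$. By fact 2, the depth is at least this dimension, so $M_j$ is Cohen–Macaulay. Finally, $L_jL_j'=\phi_jI$ shows that $\phi_j$ annihilates $M_j$. This proves the claim.

**Step 3: reading off the weights.** The quotient $M_m/(y_1,\dots,y_k)M_m$ is supported at the origin, so $y_1,\dots,y_k$ is a system of parameters. By fact 3, $M_m$ is free over $\mathbb C[y]$. By (9), it has a basis of $N=N_1\cdots N_m$ elements, all of degree zero.

In this basis, multiplication by $u_\ell$ is a matrix $B_\ell(y)$ of homogeneous linear forms. These matrices commute because the $u_\ell$ do. They satisfy (8) because every $\phi_j$ annihilates $M_m$.

The form $\phi_j$ has at most $m+\binom{j+k-1}{k-1}$ monomials. Multiplying the size bounds from Lemma 2 gives $N\le m^{m^2+\binom{m+k}{k}}$. The last assertion of the theorem is the case $h\equiv1/n$ and $m=D$. ∎

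## B.4 Proof of Theorem 5

**Lemma 3.** *Let $b\ge2$ and $x_j=z^{s_j}$. Let $S,C_1,\dots,C_{k-1}$ be real $w\times w$ matrices with $S^b=0$, let $u,v\in\mathbb R^w$, and put*

$$g(z)=u^\top(I-x_kS)^{-1}C_{k-1}\cdots C_1(I-x_1S)^{-1}v.$$

*Then $g(z)I_{kw+1}$ is a product of $O(k^2w\log b)$ real $k$-peer responses.*

*Proof.* Let $T$ be block lower bidiagonal, with diagonal blocks $I-x_jS$ and subdiagonal blocks $-C_j$. Put $\tilde v=(v,0,\dots,0)$ and $\tilde u=(0,\dots,0,u)$. Forward substitution gives $g=\tilde u^\top T^{-1}\tilde v$.

Factor $T$ by block columns. Its $j$-th factor is a block-diagonal matrix, with one block $I-x_jS$ and all others $I$, times a constant unipotent matrix. Moreover,

$$(I-xS)^{-1}=\prod_{0\le i<\lceil\log_2b\rceil}\big(I+x^{2^i}S^{2^i}\big).$$

Hence $T^{-1}$ is a product of $O(k\log b)$ responses with at most one peer each. Direct multiplication gives

$$\begin{pmatrix}I&0\\0&g\end{pmatrix}=\begin{pmatrix}I&0\\\tilde u^\top&1\end{pmatrix}\begin{pmatrix}T^{-1}&0\\0&1\end{pmatrix}\begin{pmatrix}T&\tilde v\\-\tilde u^\top&0\end{pmatrix}\begin{pmatrix}T^{-1}&0\\0&1\end{pmatrix}\begin{pmatrix}I&-\tilde v\\0&1\end{pmatrix}\begin{pmatrix}T&0\\0&1\end{pmatrix}.$$

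This applies $g$ to one coordinate in $O(k\log b)$ rounds and restores all the others. Repeat it for each of the $kw+1$ coordinates. ∎

Let $S_b$ be the $b\times b$ lower shift matrix, and let $\varepsilon_0,\dots,\varepsilon_{b-1}$ be the standard basis. Then

$$(I-xS_b)^{-1}\varepsilon_0=(1,x,\dots,x^{b-1})^\top,\qquad\varepsilon_{b-1}^\top(I-xS_b)^{-1}=(x^{b-1},\dots,x,1).\tag{10}$$

**Part (a).** Take $b=\lceil n^{1/k}\rceil$. Each term of (5), divided by $n$, is a product $\prod_jq_j(x_j)$ of real polynomials of degree below $b$. Identify $q_j$ with its coefficient vector. The product has the form in Lemma 3 with $S=S_b$, $v=\varepsilon_0$, $C_j=\varepsilon_0q_j^\top$ and $u=q_k$.

Direct sums over the $k$ terms represent $[n](z)/n$ with $w=kb$. Lemma 3 and the two passes of Appendix B.2 prove (a).

**Part (b).** The lower bound follows from Theorem 2. For $d\le4$, the upper bound follows from Theorem 1, applied to each coordinate. For $d\ge4\sqrt n$, it follows from Corollary 1.

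In the remaining range, put $b=\lfloor(d-1)/2\rfloor$, so that $\max\{2,d/3\}\le b<2\sqrt n$. Set $x_1=z$ and $x_2=z^b$. By (10), every real polynomial of degree below $b^2$ has the form in Lemma 3 with $k=2$ and $w=b$: its coefficients are the entries of $C_1$.

The real irreducible factors of $[n](z)$ have degree at most two. Group them into $O(n/b^2)$ polynomials of degree below $b^2$, each normalized to have value one at $z=1$. Since $2b+1\le d$, each can be applied in two passes using $O(b\log b)$ rounds. The resulting rule satisfies (1) and has period $O((n/d)\log(2d))$. ∎

## B.5 Proof of Proposition 1

Let $c\ge2$ and $|\xi|=1$. Consider the factors $x-\xi e^{2\pi\mathrm il/c}$ for $0\le l<c$, possibly omitting $l=0$. Order them by the reversed $\lceil\log_2c\rceil$-bit expansion of $l$. Every run of consecutive factors is a disjoint union of $O(\log c)$ residue classes modulo powers of two, restricted to this range of $l$.

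For one such class, the number of roots in any arc differs from its proportional share by $O(1)$. The function

$$\psi(t)=\max\{\log|2\sin\pi t|,\,-\log c\}$$

has variation $O(\log c)$ and integral $O(1/c)$ on $[0,1]$, because $\int_0^1\log|2\sin\pi t|\,dt=0$. Integration by parts (Koksma's inequality) therefore bounds the logarithm of the modulus of the product over the class by $O(\log c)$, uniformly on $|x|=1$. Every run thus has modulus at most $\exp(O(\log^2c))$ on the unit circle. The same bound holds for its coefficients.

Use this order for each polynomial $[c]$ in (5), and also for the $\lambda_\ell$, which form a rotated copy of $\mu_m$. All remaining factors are monomials or constants of modulus at most one. In (7), both the coefficient $e_j$ and the product of the $a$'s are then bounded by $\exp(O_k(\log^2n))$. There are at most $m+1$ values of $j$, and each contributes a block-weighted permutation matrix.

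Induction over the $k-1$ braidings gives a bound of the same form for every product of at most $m$ consecutive matrices $K_\ell(z)$ with $|z|=1$. Both $F_\ell$ and $F_\ell^{-1}=K_{m-1}(1)\cdots K_\ell(1)$ are such products, so the bound survives (4). Longer products equal the averaging map and have norm one. ∎

# C Related works

**(i) Finite-time convergent graphs.** The closest work is [1], whose filter viewpoint is our starting point. Other sparse factorizations of the averaging matrix appear in [3, 16, 17]. On a fixed undirected graph, polynomial filters use one round per distinct nontrivial eigenvalue [15], and node-dependent scalar weights need at most twice the radius [5]. On a circulant graph, twice the radius is $2D$, whereas Theorem 4 attains $D$. Matrix weights have previously been studied for asymptotic consensus [18].

**(ii) Matrix factorizations.** Linearizing a form with matrices goes back to Dirac and to generalized Clifford algebras [9]. Lemma 2 is an explicit version of the sum construction of Backelin and Herzog [7]. Step 2 of Appendix B.3 is the construction of Ulrich modules in [8]. Neither algebraic tool is new. Our contribution is their use for consensus, including the equations (8), which enforce commutativity and average preservation together, and the matching lower bounds. Lemma 3 combines a Schur complement representation in the style of [13] with the register-restoring idea of [14].

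**(iii) Uncertainty principles and coverings.** The case $d=1$ of the first bound in Lemma 1 is Chebotarev's theorem in the form popularized by Tao [6]. The dilation used for the second bound is a standard rectification argument [12]. The sum $\sum_i(p_i-1)$ is Mycielski's function, and Appendix A.2 uses the cyclic case of a known bound on coverings by cosets [10].

# D Limitations and future work

First, our weights are signed, and the rounds need not be nonexpansive. The usual convergence bounds for decentralized SGD therefore do not apply directly. Whether nonexpansive matrix weights can attain the same periods is open. Matrix weights also require more local computation and more storage for coefficients. We report no training experiments.

Second, our bound on the block size in Theorem 4 is exponential, and Proposition 1 does not cover that construction. We do not know whether commuting, average-preserving rounds can attain the optimal order with polynomial block size.

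Third, the lower bounds in Sec. 3 concern Definition 1. They do not apply to node-dependent rules or to rules with auxiliary memory, for which logarithmic periods are known [3, 4].

Finally, Corollary 1 leaves a factor $O(k)$ for prime $n$, and a further factor of at most $\log_2n$ for composite $n$. For $k\ge3$, the trade-off between period and dimension remains open when $d$ is much smaller than $n^{1/k}$.
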